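# Correlated Source and Channel State: The Exact Information Constraint at Small Distortion for Positive Sources and Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite memoryless source is correlated with the state of a discrete memoryless channel, and the encoder observes both non-causally. The information constraint is known for lossless decoding. We treat lossy decoding, for distortion measures that vanish only at exact reconstruction. If the source/state distribution and the channel have no zero entry, there is a positive critical distortion below which hybrid coding is exactly optimal. The resulting single-letter constraint allows an additional message and any empirical coordination of channel inputs with states. For arbitrary sources, and targets that may also involve the source, we prove that hybrid coding over a positive channel is optimal to within $o(D)$ at distortion $D$, and exactly optimal at small $D$ under a no-tie condition. We also solve non-causal state communication at small distortion for almost every channel.

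## I. Introduction

For channels whose state is known non-causally to the encoder [2], source and channel coding can be separated when the source is independent of the state [3]. Le Treust [1] removed the independence assumption for lossless decoding. His information constraint,
$$\max\big(I(U,W;Y)-I(W;S|U)-H(U)\big)>0, \tag{1}$$
contains both Gel'fand–Pinsker coding and lossless state amplification [4].

The lossy version of this problem contains non-causal state communication [5], [6]. Hybrid coding gives an achievability result [5], [8], [9]. Matching converses are known for a Gaussian model [6], for causal encoders [7], [8], for causal decoders, for perfect channels, and for independent source and channel [10], [11]. The non-causal problem is stated as open in [10], [11].

The obstacle is that the two standard converses use different auxiliary variables. The channel converse uses past outputs and future states, whereas the reconstruction depends on all the outputs. Steinberg [12] obtained a single-letter answer by *requiring* that the encoder be able to reproduce the reconstruction. Lossless decoding meets this requirement automatically.

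We show that, for positive sources and channels, the requirement costs nothing on a whole interval of distortions $[0,D_c]$. This extends (1) to an exact lossy coding theorem for these models, with no symmetry, degradedness or independence assumption. The converse constructs an encoder-side prediction of the decoder's output. It then shows that departing from this prediction costs the decoder more than it gains.

Sec. II defines the problem and Sec. III states the results. Sec. IV relates them to earlier work, Sec. V treats two examples, and Sec. VI concludes. The proofs are in App. A–D.

## II. System Model

All alphabets are finite and logarithms are natural. We write $\mathrm{KL}$ for relative entropy, $h$ for binary entropy, $\|\cdot\|$ for the $\ell_1$ norm, and $Y^{-j}$ for $Y^n$ with $Y_j$ removed.

The pair $B=(U,S)$ of source and state is i.i.d. with distribution $\mathcal P_{\sf us}$, whose support is $\mathcal B$. Every $u\in\mathcal U$ has positive probability, and $|\mathcal U|\ge2$. Put $A=(B,X)$, where $X$ is the channel input.

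The channel is memoryless, with *rows* $T_a=T(\cdot|a)$. It is *positive* if $\gamma=\min_{a,y}T(y|a)>0$. The model of [1] is $T(y|x,s)$. Allowing dependence on $u$ also covers side information at the decoder, which is then part of $Y$. The output law induced by a law $p$ of $A$ is denoted by $pT$.

The reconstruction alphabet is $\mathcal U$, and the distortion measure vanishes exactly on the diagonal. After scaling,
$$d(u,u)=0,\qquad 1\le d(u,v)\le\bar d\quad(u\ne v).$$

A *target set* $\mathcal Q$ is a nonempty closed convex set of laws of $A$ with marginal $\mathcal P_{\sf us}$. It may prescribe one law, impose a cost constraint, or impose nothing.

**Definition II.1.** A code consists of an encoder $X^n=f(M,U^n,S^n)$ and a decoder $(\hat M,V^n)=g(Y^n)$. The message $M$ is uniform on $\mathcal M$ and independent of $(U^n,S^n)$. A rate $R\ge0$ is *achievable* for $(\mathcal Q,D)$ if a sequence of codes satisfies:

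- $\liminf\frac1n\log|\mathcal M|\ge R$ and $\mathbb P(\hat M\ne M)\to0$;
- the distance from the empirical distribution of $A^n$ to $\mathcal Q$ tends to zero in probability;
- $\limsup\frac1n\sum_i\mathbb E\,d(U_i,V_i)\le D$.

Transmission of the source alone is the case $R=0$. Define
$$R^\star(\mathcal Q,D)=\max\big(I(W;Y)-I(W;U,S)\big). \tag{2}$$
The maximum is over finite $W$ and functions $V=v(W)$ such that $W-A-Y$ is a Markov chain, the law of $A$ lies in $\mathcal Q$, and $\mathbb E\,d(U,V)\le D$. Carathéodory's theorem bounds the alphabet of $W$. Hence the maximum exists and is continuous at $D=0$, where it equals the left side of (1).

## III. Lossy Decoding of a Source Correlated with the Channel State

**Theorem III.1 (Critical Distortion).** *Assume $\mathcal P_{\sf us}(u,s)>0$ and $T(y|x,s)>0$ for all arguments. There is $D_c>0$, depending only on $(\mathcal P_{\sf us},T,d)$, such that the following hold for every $D\in[0,D_c]$ and every target set $\mathcal Q$ that constrains only the law of $(S,X)$.*

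1. *A rate $R$ is achievable if $R<R^\star(\mathcal Q,D)$.*
2. *It is not achievable if $R>R^\star(\mathcal Q,D)$.*
3. *For any sequence of codes achieving $R=R^\star(\mathcal Q,D)$, the encoder can predict $V^n$ with $o(n)$ expected symbol errors.*

Next we allow zeros in $\mathcal P_{\sf us}$ and coordination of $X$ with $U$. Consider a function $\ell(a)$ such that
$$H(Y)-H(S)\ \ge\ \mathbb E\,\ell(A)\quad\text{for every law $p$ of $A$ under which $U$ is constant.} \tag{3}$$
Call $\ell$ *tie-free* if, for every $p$ attaining equality in (3) and every $b\in\mathcal B$, all maximizers $x$ of
$$\ell(b,x)+\sum_yT(y|b,x)\log (pT)(y) \tag{4}$$
have the same row $T_{b,x}$.

Call $\ell$ a *lossless multiplier* of a target $Q$ if (3) is an equality for the conditional laws of $A$ given $W$, for every maximizer in $R^\star(\{Q\},0)$. The target $Q$ is *tie-free* if all its lossless multipliers are. This condition concerns only the lossless problem.

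**Theorem III.2 (General Source and Target).** *Let $\mathcal P_{\sf us}$ be arbitrary and let $T(y|u,s,x)$ be positive. Rates below $R^\star(\mathcal Q,D)$ are achievable. Moreover:*

1. *For every $\eta>0$ there is $D_\eta>0$ such that, for all $D\le D_\eta$ and all $\mathcal Q$, no rate above $R^\star(\mathcal Q,D)+\eta D$ is achievable.*
2. *If $Q$ is tie-free, then for all sufficiently small $D$, no rate above $R^\star(\{Q\},D)$ is achievable for $(\{Q\},D)$.*

For comparison, $R^\star(\mathcal Q,D)-R^\star(\mathcal Q,0)$ is at least of order $D\log(1/D)$, by Lemma D.1.

**Example III.3 (Coordination of Source and Input).** Suppose that $T$ is positive, $S$ is a function of $U$, and $Q(x|u)>0$ for all $u,x$. Then $W=A$ is optimal at $D=0$, and the only lossless multiplier is $\ell(a)=H(T_a)$. In (4), $pT$ is a row $T_{a_0}$, and the expression equals $-\mathrm{KL}(T_{b,x}\|T_{a_0})$. Thus $Q$ is tie-free when, for every $b$ and $a_0$, the row $T_{b,x}$ closest to $T_{a_0}$ in relative entropy is unique. This holds for almost every $T$, and for every positive channel without state.

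**Theorem III.4 (State Communication).** *Let $U=S$, let $T$ be positive, and impose no coordination. Let $q^\star$ be the output law achieving $\max_{Q(x|s)}I(X,S;Y)$. Call $(s,x)$ active if $x$ maximizes $\mathrm{KL}(T_{s,x}\|q^\star)$. Assume that for every active $(s_0,x_0)$ and every $s\neq s_0$, all maximizers $x$ of*
$$\sum_yT_{s,x}(y)\log\frac{T_{s_0,x_0}(y)}{q^\star(y)} \tag{5}$$
*have the same row. Then, for all sufficiently small $D$, rates below (2) are achievable and rates above (2) are not. For each state distribution, the assumptions hold for Lebesgue-almost every channel.*

All the converses follow from Proposition C.1, an entropy inequality that holds at every blocklength. Its proof rounds the decoder's output to a sequence $K$ known to the encoder. Let $\theta$ be the expected number of positions where the two differ, and let $\beta$ be the Lagrange multiplier of the distortion.

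Replacing $V^n$ by $K$ costs at most $H(K|Y^n)$. Up to smaller terms, it saves a distortion penalty of order $\beta\theta$. Fano's inequality bounds the cost by about $\theta\log(n/\theta)$, which is too large when $\theta/n$ is very small. The main work is to remove this logarithm.

## IV. Comparison with Previous Work

- **Lossless decoding.** At $D=0$, expression (2) is the constraint of [1]. If also $U=S$, it is $\max I(X,S;Y)-H(S)$, as in [4].
- **Hybrid coding and common reconstruction.** Achievability of (2) is known [5], [8]–[10], and (2) has the form of Steinberg's common reconstruction formula [12]. Our contribution is the converse for unrestricted decoders. Hybrid coding also permits $V=v(W,Y)$. Under the hypotheses of our exact results, neither this freedom nor multi-letter coding enlarges the achievable region. Other outer bounds appear in [10] and, with feedback, in [13].
- **Critical distortions.** Exact formulas below a critical distortion are classical in source coding [14], [15]. Recently, [16] showed that the Berger–Tung and Wagner–Anantharam bounds coincide at low distortions for regular two-terminal sources. That proof compares two existing single-letter bounds. Ours works directly with the $n$-letter code.
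- **Tools.** We use the Csiszár sum identity [17] and the Efron–Stein inequality [18]. Using concentration to sharpen converses under a maximal error condition goes back to [19]; see also [20], [21]. Step 4 of App. C is in this spirit. Its error term depends on $\sum_jI(K;Y_j|Y^{-j})$ instead of the blocklength.

## V. Examples without Coordination

In both examples $U=S$.

**Binary channel with varying noise.** Let $Y=X\oplus N$, with $\mathbb P(N=1|S=s)=p_s\in(0,\frac12)$. Here $q^\star$ is uniform and differs from every row. As the output is binary, (5) takes different values on different rows, so Theorem III.4 applies.

Given $W$, the probability of $Y=1$ lies between $\mathbb E[p_S|W]$ and $1-\mathbb E[p_S|W]$. Thus $H(Y|W)\ge H(N|W)$, and
$$I(W;Y)-I(W;S)\le\log2-H(N)-I(W;S|N).$$
Also $I(W;S|N)\ge I(V;S|N)$. Both bounds are tight for $W=(V,X)$, with $X$ uniform and independent of $(S,V)$. For small $D$, the optimal rate is therefore
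$$\log2-H(N)-\min_{V-S-N,\ \mathbb E d(S,V)\le D}I(V;S|N),$$
whenever this number is positive.

**Positivity of the channel cannot be dropped.** Let $S$ be a uniform bit, let $d$ be Hamming distortion, and let $Y=(X,Z)$. Here $X$ is binary and $Z$ is $S$ erased with probability $e\in(0,1)$. For $0<D<e/2$,
$$I(W;Y)-I(W;S)\le\log2-e\,I(W;S)\le(1-e)\log2+e\,h(D).$$
Wyner–Ziv coding [14] achieves $(1-e)\log2+e\,h(D/e)$. This exceeds (2) by an amount of order $D\log(1/D)$.

## VI. Conclusion

For positive sources and channels, the lossless information constraint of [1] extends exactly to an interval of distortions, with any coordination of inputs and states. On this interval, optimal decoders are predictable by the encoder. We have not optimized $D_c$. For general sources and targets with ties, we prove only that the gap is $o(D)$, and we do not know whether it vanishes.

## Appendix A. Achievability

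We use the following known result; see [9] and [10, Theorem III.1, Remark III.2 and App. A]. Fix a law of $(W,X)$ given $(U,S)$, and let $R<I(W;Y)-I(W;U,S)$. There are codes of rate $R$ for which, with probability tending to one, the decoder recovers $M$ and a codeword $W^n$ jointly typical with $(U^n,S^n,X^n)$.

Setting $V_i=v(W_i)$ proves all our achievability statements.

## Appendix B. Single-Letter Estimates

From now on $T$ is positive. Fix a function $\ell$ with $|\ell|\le L$, and a number $\beta\ge0$. For a law $p$ of $A$ and $v\in\mathcal U$, define the *slack*
$$\phi_v(p)=H(Y)-H(B)-\mathbb E\,\ell(A)+\beta\,\mathbb E\,d(U,v).$$
The pair $(\ell,\beta)$ is *valid* if $\phi_v(p)\ge0$ for all $v$ and $p$.

Let $q$ range over laws on $\mathcal Y$ with entries at least $\gamma$. For $b=(u,s)$ put
$$m_q(b,x)=\ell(b,x)+\sum_yT_{b,x}(y)\log q(y),\qquad m_q(b)=\max_xm_q(b,x),$$
$$\pi_{v,q}(b)=e^{m_q(b)-\beta d(u,v)}/Z_v(q),$$
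where $Z_v(q)$ is the normalizing constant. Expanding the entropies gives
$$\phi_v(p)=-\log Z_v(q)+\mathrm{KL}(p_B\|\pi_{v,q})+\mathbb E_p[m_q(B)-m_q(A)]-\mathrm{KL}(pT\|q). \tag{6}$$
Let $p^{v,q}$ be a law under which $B\sim\pi_{v,q}$ and $X=x_q(B)$ maximizes $m_q(B,\cdot)$. Then
$$\phi_v(p^{v,q})+\mathrm{KL}(p^{v,q}T\|q)=-\log Z_v(q). \tag{7}$$
By (7), and by (6) with $q=pT$, validity is equivalent to $Z_v(q)\le1$ for all $v,q$. Also $Z_v(q)\ge\gamma e^{-L}$. Hence a valid pair satisfies
$$\mathrm{KL}(p_B\|\pi_{v,pT})\le\phi_v(p),\qquad \gamma e^{-L}\le\pi_{v,q}(b)\,e^{\beta d(u,v)}\le e^{2L}/\gamma. \tag{8}$$

Call the pair *$\kappa$-strict at $(v,b)$* if, whenever $Z_v(q)\ge e^{-\kappa}$, all $x$ with $m_q(b,x)\ge m_q(b)-\kappa$ have the same row. Call it *$\kappa$-strict* if this holds at every $(v,b)$.

**Lemma B.1.** *There is $\kappa_0=\kappa_0(T,L)>0$ such that every valid pair is $\kappa_0$-strict at $(v,b)$ whenever $b=(v,s)$. Under the hypotheses of Theorem III.1, a valid pair with $\ell=\lambda(u,s)+\mu(s,x)$ is $\kappa_0$-strict.*

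*Proof.* Let $Z_v(q)\ge e^{-\kappa}$, $b=(v,s)$ and $m_q(b,x)\ge m_q(b)-\kappa$. Obtain $p'$ from $p^{v,q}$ by using the input $x$ at $b$. Validity and (6) give $\mathrm{KL}(p^{v,q}T\|q)\le\kappa$ and $\mathrm{KL}(p'T\|q)\le2\kappa$. By Pinsker's inequality and (8),
$$\gamma e^{-L}\,\|T_{b,x}-T_{b,x_q(b)}\|\le4\sqrt\kappa .$$
There are finitely many rows, so these two coincide if $\kappa$ is small enough.

For the second claim, neither $T_{u,s,x}$ nor $m_q(u,s)-m_q(u,s,x)$ depends on $u$, and $(v,s)\in\mathcal B$ for all $s$. ∎

We now treat two cases together:

- the *strict case*, where the pair is valid and $\kappa$-strict, and we put $\xi=0$;
- the *general case*, where it is only valid, and we put $\xi=1$ and $\kappa=\kappa_0$.

Constants $C,C_0,C_1$ depend only on the alphabets, $T$, $d$, $L$ and $\kappa$. The value of $C$ may change from line to line.

**Lemma B.2.** *Let $\omega-A-Y$ be a Markov chain, with $A\sim p$ and conditional laws $p_\omega$. For some $C_0\ge1$ and every $v$,*
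$$I(X;Y|B)\le C\big(\phi_v(p)+\xi\,p(U\ne v)\big), \tag{9}$$
$$I(\omega;Y)\le C_0\big(\phi_v(p)+\mathbb E\,\phi_v(p_\omega)+\xi\,p(U\ne v)\big). \tag{10}$$

*Proof.* If $\phi_v(p)>\kappa$, then (9) follows from $I(X;Y|B)\le\log|\mathcal Y|$. Otherwise take $q=pT$ in (6), so that $Z_v(q)\ge e^{-\kappa}$. Strictness and Markov's inequality give
$$p\big(T_A\ne T_{B,x_q(B)}\big)\le\phi_v(p)/\kappa+\xi\,p(U\ne v).$$
Now use $I(X;Y|B)\le\mathbb E\,\mathrm{KL}(T_A\|T_{B,x_q(B)})$, where each divergence is at most $\log(1/\gamma)$.

For (10), let $\gamma_0=\gamma|\mathcal Y|/2$ and $T^\circ=(T-\gamma/2)/(1-\gamma_0)$. This channel is positive and has the same pairs of equal rows as $T$, so (9) also holds for its output $Y^\circ$. We can obtain $Y$ by replacing $Y^\circ$ with uniform noise with probability $\gamma_0$. Therefore
$$I(\omega;Y)\le(1-\gamma_0)I(\omega;Y^\circ)\le(1-\gamma_0)\big(I(\omega;B)+I(X;Y^\circ|B)\big).$$
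By the definition of the slack,
$$I(\omega;B)-I(\omega;Y)=\mathbb E\,\phi_v(p_\omega)-\phi_v(p). \tag{11}$$
Substituting (11) and rearranging proves (10). ∎

## Appendix C. The Multi-Letter Inequality

Let $A^n$ have an arbitrary law, let $Y^n$ be its channel output, and let $V^n$ be any function of $Y^n$. Put
$$J=H(B^n)-H(Y^n)+\sum_i\mathbb E\big[\ell(A_i)-\beta d(U_i,V_i)\big].$$

**Proposition C.1.**

1. *In the strict case there are $c,\beta_0>0$ such that, if $\beta\ge\beta_0$, some function $K=(K_1,\dots,K_n)$ of $A^n$ satisfies*
$$J\le-c\beta\sum_i\mathbb P(V_i\ne K_i).$$
2. *In the general case, for each $\eta>0$ there is $\beta_0$ such that $\beta\ge\beta_0$ implies*
$$J\le\eta\sum_i\mathbb P(U_i\ne V_i).$$

*The constants depend only on the alphabets, $T,d,L,\kappa$ and $\eta$.*

*Proof.* Let $\delta\in(0,1/|\mathcal U|]$, to be chosen in Step 6. The constants $C$ below do not depend on $\delta$. Throughout, $\beta$ is assumed larger than a suitable constant.

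Among the symbols $v$ with $\mathbb P(V_i=v|A^n)\ge\delta$, let $K_i$ minimize $d(U_i,v)$. Let $F_i$ be the event $d(U_i,V_i)<d(U_i,K_i)$. By construction,
$$\mathbb P(V_i=K_i|A^n)\ge\delta,\qquad\mathbb P(F_i|A^n)\le|\mathcal U|\delta. \tag{12}$$
Define
$$\theta=\sum_i\mathbb P(V_i\ne K_i),\qquad N=\xi\sum_i\mathbb P(U_i\ne K_i),$$
$$\sigma=H(Y^n|K)-H(B^n|K)-\sum_i\mathbb E\big[\ell(A_i)-\beta d(U_i,K_i)\big],$$
$$\sigma^+=\sigma+N,\qquad t=\sigma+H(K|B^n)+\beta\theta.$$

If $\Omega$ is generated from $(A^n,Y^{-j})$ and independent randomness, then $\Omega-A_j-Y_j$ is a Markov chain. In particular, all entries of $P_{Y_j|\Omega}$ are at least $\gamma$. If $\Omega$ also contains $K$, write
$$\phi(j|\Omega)=\mathbb E\,\phi_{K_j}(P_{A_j|\Omega})\ge0.$$

**Step 1: the slack stays small when outputs are added or erased.**

Let
$$W_j=(K,Y^{j-1},B_{j+1}^n),\qquad O_j=(K,Y^{-j},B_{j+1}^n).$$
Telescoping $H(Y^j,B_{j+1}^n|K)$ gives $\sigma=\sum_j\phi(j|W_j)\ge0$. Since $O_j$ contains $W_j$, (9) yields
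$$\sum_jI(X_j;Y_j|B_j,O_j)\le\sum_jI(X_j;Y_j|B_j,W_j)\le C\sigma^+. \tag{13}$$
Apply the identity $H(Y)-H(B)=H(Y|B)-H(B|Y)$ to both $\sigma$ and $\phi(j|O_j)$. We have $\sum_jH(B_j|Y_j,O_j)=H(B^n|Y^n,K)$ and $H(Y^n|B^n,K)\ge\sum_jH(Y_j|A_j)$. Hence
$$\sum_j\phi(j|O_j)\le\sigma+\sum_jI(X_j;Y_j|B_j,O_j)\le C\sigma^+. \tag{14}$$

Erase each $Y_j$ independently with probability $\varepsilon=1/(2C_0)$, obtaining $\tilde Y_j$. Put
$$\Omega_j=(K,\tilde Y^{j-1},B_{j+1}^n),\qquad Y^{[j]}=(Y^{j-1},\tilde Y_{j+1}^n),$$
$$a_j=H(Y_j|K,Y^{[j]})-H(Y_j|O_j)=I(Y_j;Y^{-j}|K,Y^{[j]})+I(Y_j;B_{j+1}^n|K,Y^{-j}).$$
Telescoping and the chain rule give, respectively,
$$H(\tilde Y^n|K)-H(B^n|K)=nh(\varepsilon)+\sum_j\big[(1-\varepsilon)H(Y_j|\Omega_j)-H(B_j|\Omega_j)\big],$$
$$H(Y^n|K)+nh(\varepsilon)=H(\tilde Y^n|K)+\varepsilon\sum_jH(Y_j|K,Y^{[j]}).$$
As $\Omega_j$ is a degraded version of $O_j$, these combine into
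$$\sigma=\sum_j\big[\phi(j|\Omega_j)+\varepsilon a_j-\varepsilon I(Y_j;O_j|\Omega_j)\big].$$
Apply (10) conditionally on $\Omega_j$, with $\omega=O_j$:
$$\varepsilon\sum_jI(Y_j;O_j|\Omega_j)\le\tfrac12\sum_j\big[\phi(j|\Omega_j)+\phi(j|O_j)\big]+\tfrac12N.$$
Together with (14), this proves
$$\sum_j\phi(j|\Omega_j)+\sum_ja_j\le C\sigma^+. \tag{15}$$

**Step 2: the erased output and a noisy copy of $K$ nearly determine $K$.**

Let $\rho=e^{-2\bar d\beta}$. Independently for each $j$, let $G_j=K_j$ with probability $1-\rho$, and let $G_j$ be uniform on $\mathcal U$ otherwise. We claim that
$$H(K|\tilde Y^n,G^n)\le H(K|B^n)+C\sigma^+. \tag{16}$$
With $\Xi_j=(\tilde Y^{j-1},G^{j-1},B_{j+1}^n)$, telescoping gives
$$H(K|\tilde Y^n,G^n)-H(K|B^n)=\sum_j\big[I(K;B_j|\Xi_j)-I(K;\tilde Y_j,G_j|\Xi_j)\big].$$
Fix $j$ and condition on a value of $\Xi_j$, which we omit from the notation. The summand is at most
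$$\big[I(K;B_j|K_j)-(1-\varepsilon)I(K;Y_j|K_j)\big]+\big[I(K_j;B_j)-I(K_j;G_j)\big]. \tag{17}$$
Let $\psi=\mathbb E\,\phi_{K_j}(P_{A_j|K})$ and $\bar\psi=\mathbb E\,\phi_{K_j}(P_{A_j|K_j})$. By (10) and (11), the first bracket is at most
$$\tfrac12\big(3\psi-\bar\psi+\xi\,\mathbb P(U_j\ne K_j)\big).$$
The average of $\psi$ over $\Xi_j$ is $\phi(j|\Omega_j)$. So (16) follows from (15) once we bound the second bracket by $\bar\psi/2$.

Write $r_v=P_{B_j|K_j=v}$, taken uniform if $v$ has probability zero. Call $v$ *bad* if some entry of $r_v$ is below $\rho$. By (8) and the inequality $\mathrm{KL}(r\|\pi)\ge\sum_b(\sqrt{r(b)}-\sqrt{\pi(b)})^2$,
$$\bar\psi\ge\tfrac14\gamma e^{-L-\bar d\beta}\,\mathbb P(K_j\text{ is bad}). \tag{18}$$
Set $\tilde r_v=(1-|\mathcal B|\rho)r_v+\rho$ for bad $v$, and $\tilde r_v=r_v$ otherwise. All entries of $\tilde r$ are at least $\rho$. Hence $\tilde r$ is the channel $K_j\to G_j$ followed by the stochastic matrix with rows
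$$\Big(\tilde r_v-\frac{\rho}{|\mathcal U|}\sum_{v'}\tilde r_{v'}\Big)\Big/(1-\rho).$$
With $\bar r=\mathbb E\,\tilde r_{K_j}$, data processing gives $\mathbb E\,\mathrm{KL}(\tilde r_{K_j}\|\bar r)\le I(K_j;G_j)$. Also $I(K_j;B_j)\le\mathbb E\,\mathrm{KL}(r_{K_j}\|\bar r)$. For bad $v$, since $\bar r\ge\rho$,
$$\mathrm{KL}(r_v\|\bar r)-\mathrm{KL}(\tilde r_v\|\bar r)\le h(|\mathcal B|\rho)+|\mathcal B|\rho\log\frac{|\mathcal B|}{\rho}\le C\beta e^{-2\bar d\beta}.$$
By (18), the second bracket in (17) is at most $\bar\psi/2$ for large $\beta$. This proves (16).

**Step 3: the total influence of single outputs on $K$ is small.**

We show that
$$\mathcal E:=\sum_jI(K;Y_j|Y^{-j})\le C(t+N). \tag{19}$$
Draw $K'$ from $P_{K|Y^n}$, independently of everything else given $Y^n$. The law of $(K,K',Y^n,\tilde Y^n)$ is symmetric in $K$ and $K'$. Moreover $\sum_i\mathbb P(K_i\ne K_i')\le2\theta$, so
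$$I(K;G^n|K',\tilde Y^n)\le\mathbb E\,\mathrm{KL}\big(P_{G^n|K}(\cdot|K)\,\big\|\,P_{G^n|K}(\cdot|K')\big)\le2\theta\log\frac{|\mathcal U|}{\rho}.$$
Put $\iota_j=I(K;Y_j|K',Y^{[j]})$. The last bound and (16) give
$$\varepsilon\sum_j\iota_j=I(K;Y^n|K',\tilde Y^n)\le H(K|K',\tilde Y^n)\le C(t+N). \tag{20}$$

Consider the five random conditional laws
$$P_{Y_j|K,Y^{-j}},\quad P_{Y_j|K,Y^{[j]}},\quad P_{Y_j|K,K',Y^{[j]}},\quad P_{Y_j|K',Y^{[j]}},\quad P_{Y_j|K',Y^{-j}}.$$
Call the first $\alpha$ and the last $\alpha'$. By Pinsker's inequality and symmetry, the mean squared distances between consecutive laws are at most $2a_j,2\iota_j,2\iota_j,2a_j$. Thus
$$\mathbb E\|\alpha-\alpha'\|^2\le16(a_j+\iota_j).$$
Bayes' rule gives $P_{K|Y^n}\ge\gamma P_{K|Y^{-j}}$ entrywise. Apply this to the law of $K'$, then use Jensen's inequality and $\mathrm{KL}(r\|q)\le\|r-q\|^2/\gamma$:
$$\mathbb E\|\alpha-\alpha'\|^2\ge\gamma\,\mathbb E\|\alpha-P_{Y_j|Y^{-j}}\|^2\ge\gamma^2I(K;Y_j|Y^{-j}).$$
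Summing over $j$ and using (15) and (20) proves (19).

**Step 4: a Fano inequality without the logarithm.**

The Efron–Stein inequality [18, Theorem 3.1] states that a function $\Lambda$ of independent variables satisfies $\operatorname{Var}\Lambda\le\sum_j\mathbb E(\Lambda-\Lambda^{(j)})^2$, for any $\Lambda^{(j)}$ not depending on the $j$th variable.

Let $Z,Z'$ be functions of $A^n$. Take $\Lambda=-\log P(Z|Z',Y^n)$ and $\Lambda^{(j)}=-\log P(Z|Z',Y^{-j})$. Then
$$\Lambda^{(j)}-\Lambda=\log\frac{P(Y_j|Z,Z',Y^{-j})}{P(Y_j|Z',Y^{-j})},$$
and both probabilities are at least $\gamma$. The outputs are independent given $A^n$, so Efron–Stein and Pinsker give
$$\mathbb E\operatorname{Var}(\Lambda|A^n)\le\frac2{\gamma^2}\sum_jI(Z;Y_j|Z',Y^{-j}). \tag{21}$$
If we condition on $Y_i$ as well as $A^n$, the term $j=i$ is omitted.

Now take $Z=K_i$ and $Z'=K^{i-1}$. Let $\chi=\mathbf 1\{V_i=K_i\}$, $r=\mathbb P(\chi=0|A^n)$ and $z=\mathbb P(\chi=1|K^{i-1},Y^n)$. Then
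$$\mathbb E[\Lambda\chi]=\mathbb E[z\log(1/z)]\le\mathbb P(V_i\ne K_i).$$
The Cauchy–Schwarz inequality for the conditional covariance of $\Lambda$ and $\chi$ gives
$$(1-r)\,\mathbb E[\Lambda|A^n]\le\mathbb E[\Lambda\chi|A^n]+\sqrt{r(1-r)\operatorname{Var}(\Lambda|A^n)}.$$
By (12), $1-r\ge\delta$. Divide by $1-r$, take expectations, and sum over $i$. By the chain rule, the informations in (21) add up to $\mathcal E$. Cauchy–Schwarz and (19) then give
$$H(K|Y^n)\le\frac\theta\delta+C\sqrt{\frac{\theta\,\mathcal E}{\delta}}\le\Big(\frac1{\delta\beta}+\frac C{\sqrt{\delta\beta}}\Big)(t+N). \tag{22}$$

**Step 5: the decoder seldom improves on $K$.**

Let $\theta_1=\sum_i\mathbb P(U_i\ne K_i,\,V_i\ne K_i)$ and $\theta_2=\sum_i\mathbb P(F_i)$. Note that $F_i$ implies both $U_i\ne K_i$ and $V_i\ne K_i$.

Put $\Lambda_i=-\log P(B_i|O_i,Y_i)$. Since $(O_i,Y_i)$ determines $V_i$ and $K_i$,
$$\sum_i\mathbb P(V_i\ne K_i,\ \Lambda_i>\beta/4)\le|\mathcal B|e^{-\beta/4}\theta. \tag{23}$$

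If $\Lambda_i\le\beta/2$, then $r=P_{B_i|O_i}$ gives $B_i$ probability at least $\gamma e^{-\beta/2}$. If also $U_i\ne K_i$, the reference law $\pi$ in (8) gives it probability at most $Ce^{-\beta}$. Write $\mathrm{KL}(r\|\pi)$ as the sum of the nonnegative terms $r\log(r/\pi)-r+\pi$. Each such symbol $b$ contributes at least $r(b)\beta/4$. By (8) and (14),
$$\sum_i\mathbb P(U_i\ne K_i,\ \Lambda_i\le\beta/2)\le C\sigma^+/\beta. \tag{24}$$
Combining (23) and (24),
$$\beta\theta_1\le C\sigma^++Ce^{-\beta/4}\beta\theta. \tag{25}$$

For $\theta_2$ we need a small coefficient in front of $\sigma^+$. Apply (21) with $Z=B_i$ and $Z'=(K,B_{i+1}^n)$, conditioning also on $Y_i$. For each $j$, use the chain rule separately over $i>j$ and $i<j$:
$$\sum_i\mathbb E\operatorname{Var}(\Lambda_i|A^n,Y_i)\le C\sum_j\big[I(B_{j+1}^n;Y_j|K,Y^{-j})+I(B^{j-1};Y_j|B_j,O_j)\big]\le C\sigma^+. \tag{26}$$
The last step uses (13) and (15), since the two informations are at most $a_j$ and $I(X_j;Y_j|B_j,O_j)$.

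Condition on a value of $(A^n,Y_i)$ with $U_i\ne K_i$. By (12), the conditional probability of $F_i$ is at most $|\mathcal U|\delta/\gamma$. Under this conditioning there are two possibilities.

- If $\mathbb P(\Lambda_i\le\beta/2)\ge\frac12$, then $\mathbb P(F_i)\le C\delta\,\mathbb P(\Lambda_i\le\beta/2)$.
- Otherwise, comparing two independent copies of $\Lambda_i$ gives $\operatorname{Var}\Lambda_i\ge\frac{\beta^2}{32}\,\mathbb P(\Lambda_i\le\beta/4)$.

These bounds control the part of $F_i$ where $\Lambda_i\le\beta/4$, and (23) controls the rest. By (24) and (26),
$$\beta\theta_2\le C(\delta+1/\beta)\,\sigma^++Ce^{-\beta/4}\beta\theta. \tag{27}$$

**Step 6: conclusion.**

From the definitions,
$$J=-\sigma-H(K|B^n)+H(K|Y^n)+\beta\sum_i\mathbb E\big[d(U_i,K_i)-d(U_i,V_i)\big].$$
On the event $U_i=K_i\ne V_i$, the difference of distortions is at most $-1$. It is positive only on $F_i$. The last sum is therefore at most
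$$-(\theta-\theta_1)+\bar d\,\theta_2\le-\delta(\theta-\theta_1)+\bar d\,\theta_2.$$
Substituting (22), (25) and (27) gives
$$J\le-\sigma-H(K|B^n)-\delta\beta\theta+C_1\delta\sigma^++\tau(t+N),$$
where $\tau=C\big((\delta\beta)^{-1}+(\delta\beta)^{-1/2}+e^{-\beta/4}\big)$. If $\delta\le1/(1+C_1)$, it follows that
$$J\le-(\delta-\tau)\,t+(C_1\delta+\tau)N.$$

In the strict case $N=0$. Fix such a $\delta$ and take $\beta$ large enough that $\tau\le\delta/2$. Since $t\ge\beta\theta$, this proves part 1.

In the general case, $N\le\sum_i\mathbb P(U_i\ne V_i)+t/\beta$. Choose $\delta$ so that also $C_1\delta\le\eta/2$. Then take $\beta$ large enough that $\tau\le\eta/2$ and $\tau+\eta/\beta\le\delta$. This proves part 2. ∎

## Appendix D. Converses of Theorems III.1, III.2 and III.4

### Multipliers

Let $\mathcal F$ be either the space of all functions of $a$, or the space of functions $\lambda(u,s)+\mu(s,x)$. Define
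$$\Gamma(Q,D)=\max\big(H(B|W)-H(Y|W)\big),$$
subject to $\mathbb E\,d(U,v(W))\le D$ and $\mathbb Ef(A)=\mathbb E_Qf$ for all $f\in\mathcal F$.

**Lemma D.1.** *There is $L=L(\mathcal P_{\sf us},T)$ with the following property. For every $Q$ with marginal $\mathcal P_{\sf us}$ and every $D>0$, some valid pair with $\ell\in\mathcal F$ and $|\ell|\le L$ satisfies*
$$\Gamma(Q,D)=\beta D-\mathbb E_Q\ell,\qquad D\ge\gamma e^{-L-\bar d\beta}. \tag{28}$$
*In particular, $\beta\to\infty$ uniformly in $Q$ as $D\to0$, and $\Gamma(Q,D)-\Gamma(Q,0)\ge\beta D$.*

*Proof.* View $\Gamma$ as a function of $D$ and of the $\mathcal F$-moments of an arbitrary law of $A$. It is finite, concave by time sharing, upper semicontinuous by compactness, and nondecreasing in $D$. It is therefore the infimum of its affine majorants. These are exactly the functions $\beta D-\mathbb E_Q\ell$ with $\ell\in\mathcal F$ and $(\ell,\beta)$ valid.

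Take a minimizing sequence with values at most $1+\log|\mathcal B|$. Validity at point masses gives $\ell\le\log|\mathcal Y|$. Since $\mathbb E_Q\ell\ge-1-\log|\mathcal B|$, the function $\ell^*(b)=\max_x\ell(b,x)$ is bounded below by a constant depending only on $\mathcal P_{\sf us}$ and $|\mathcal Y|$.

Replace $\ell$ by $\max(\ell,\ell^*+\log\gamma)$. This function lies in $\mathcal F$ and has the same values $m_q(b)$, so the pair remains valid. The objective does not increase. Now $\ell$ is bounded by some $L$, and $\beta$ is bounded because $D>0$. A limit point attains the infimum.

For a maximizer $W$ in $\Gamma(Q,D)$, the mean slack is $\beta(\mathbb E\,d-D)\le0$. All the slacks therefore vanish, and by (8) each conditional law of $B$ is some $\pi_{v,q}$. Since $|\mathcal U|\ge2$, (8) gives the lower bound on $D$. Finally, validity gives $\Gamma(Q,0)\le-\mathbb E_Q\ell$. ∎

**Lemma D.2.** *Let $(\ell_k,\beta_k)$ be valid, with $\ell_k\to\ell$ and $\beta_k\to\infty$. Then $\ell$ satisfies (3). If $\ell$ is tie-free, there is $\kappa>0$ such that all but finitely many of these pairs are $\kappa$-strict.*

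*Proof.* Inequality (3) is a limit of validity inequalities. If the second claim fails, strictness fails along a subsequence with $\kappa_k\to0$. We may fix the offending $v$, $b$ and two inputs with different rows, and assume that $q_k\to q$ and $p^{v,q_k}\to p$.

By (8), $U=v$ under $p$. By (7), $q=pT$ and $p$ attains equality in (3). Both inputs then maximize (4), a contradiction. ∎

### From codes to Proposition C.1

Consider codes achieving $R$ for $(\mathcal Q,D)$, and let $\bar Q_n$ be the average of the laws of $A_1,\dots,A_n$. Along a subsequence $\bar Q_n\to Q$. We have $Q\in\mathcal Q$ because $\mathcal Q$ is closed and convex.

Fano's inequality, concavity of entropy and $H(B^n|M)=nH(B)$ give
$$nR\le nH(\bar Q_nT)-nH(B)+\big[H(B^n|M)-H(Y^n|M)\big]+o(n).$$
Apply Proposition C.1 given each value of $M$. For every valid $\kappa$-strict pair with $|\ell|\le L$ and $\beta\ge\beta_0$,
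$$R\le H(QT)-H(B)-\mathbb E_Q\ell+\beta D. \tag{29}$$
Without strictness, (29) holds with $\eta D$ added, for $\beta\ge\beta_0(\eta)$. Below we take $D>0$. The rate bounds at $D=0$ follow by continuity of $R^\star$.

### Proof of Theorem III.1

Apply Lemma D.1 to $Q$, with $\mathcal F=\{\lambda(u,s)+\mu(s,x)\}$. The pair obtained is $\kappa_0$-strict by Lemma B.1. If
$$D\le D_c:=\gamma e^{-L-\bar d\beta_0},$$
then $\beta\ge\beta_0$ by (28). Hence (29) gives
$$R\le H(QT)-H(B)+\Gamma(Q,D)\le R^\star(\mathcal Q,D).$$
The last inequality holds because every law with the $\mathcal F$-moments of $Q$ lies in $\mathcal Q$ and has output law $QT$.

For part 3, let $\theta_n^\star$ be the least expected number of symbol errors in predicting $V^n$ from $(M,A^n)$. Choose the subsequence so that $\theta^\star_n/n$ tends to its upper limit. Proposition C.1 lets us subtract $c\beta\limsup\theta_n^\star/n$ from the right side of (29). This quantity must vanish if $R=R^\star$. At $D=0$, the source itself is a suitable prediction. ∎

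### Proof of Theorem III.2

Let $\mathcal F$ contain all functions. Part 1 follows from Lemma D.1 and the version of (29) with the term $\eta D$.

Suppose part 2 fails along a sequence $D_k\downarrow0$. Take pairs $(\ell_k,\beta_k)$ from Lemma D.1, with $\ell_k\to\ell$ along a subsequence. Then $\ell$ satisfies (3), and
$$-\mathbb E_Q\ell\le\lim_k\Gamma(Q,D_k)=\Gamma(Q,0).$$
So (3) is an equality for the conditional laws of every lossless maximizer. Thus $\ell$ is a lossless multiplier of $Q$, and it is tie-free by hypothesis. By Lemma D.2, (29) applies for large $k$, a contradiction. ∎

### Proof of Theorem III.4

Keep $\Gamma$ as in the previous proof. Let $Q_D$ maximize $H(QT)+\Gamma(Q,D)$ over laws with the given state marginal. Put $q_D=Q_DT$ and $\ell^D(a)=-\sum_yT_a(y)\log q_D(y)$.

The function $H(QT)$ is differentiable and $\Gamma$ is concave. Hence $Q_D$ also maximizes $\mathbb E_Q\ell^D+\Gamma(Q,D)$, and the maximum is $R^\star+H(S)$.

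Repeat the proof of Lemma D.1 with $\mathbb E\,\ell^D(A)$ added to the objective and only the law of $S$ constrained. No truncation is needed, since $0\le\ell^D\le\log(1/\gamma)$. We obtain a valid pair with $\ell=\lambda(s)+\ell^D(a)$, bounded uniformly in $D$, such that
$$\beta D-\mathbb E\,\lambda(S)=R^\star+H(S),$$
and $\beta\to\infty$ as $D\to0$. For every $Q$ we have $H(QT)\le\mathbb E_Q\ell^D$, so the right side of (29) is at most $R^\star$. By Lemma D.2, it remains to show that every limit of these functions $\ell$ as $D\to0$ is tie-free.

Limits of $Q_D$ maximize $H(QT)+\Gamma(Q,0)=I(X,S;Y)$. The optimal output law is unique by strict concavity of entropy, so $q_D\to q^\star$. For a limit $\ell$ and a law $p$ with $S=s_0$,
$$H(Y)-\mathbb E\,\ell(A)=I(X;Y)+\mathbb E\big[-\lambda(s_0)-\mathrm{KL}(T_A\|q^\star)\big].$$
The bracket is nonnegative, by (3) at point masses. Equality in (3) therefore forces $pT=T_{s_0,x_0}$, with $(s_0,x_0)$ active and its bracket zero.

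For $s\ne s_0$, expression (4) is $\lambda(s)$ plus (5), so there is no tie. For $s=s_0$, it is at most $-\mathrm{KL}(T_{s_0,x}\|T_{s_0,x_0})$ and vanishes at $x_0$, so again there is no tie. This proves the converse.

It remains to show that the assumption holds almost everywhere. We may suppose $|\mathcal X|,|\mathcal Y|\ge2$. Fix $(s_0,x_0)$, $s\ne s_0$ and $x\ne x'$. Consider the channels for which $(s_0,x_0)$ is active and (5) takes equal values at $x$ and $x'$.

- If both $(s,x)$ and $(s,x')$ are active, then $\mathrm{KL}(T_{s,x}\|T_{s_0,x_0})=\mathrm{KL}(T_{s,x'}\|T_{s_0,x_0})$. This nontrivial analytic equation defines a null set.
- Otherwise, say $(s,x)$ is inactive. It then has probability zero under optimal inputs. So $q^\star$ is the optimal output law with that row deleted, which is a function of the other rows. Outside a null set $T_{s_0,x_0}\ne q^\star$, since equality would force all rows of state $s_0$ to coincide. Given the other rows, the tie is then a nontrivial affine equation in $T_{s,x}$. By Fubini's theorem it defines a null set.

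There are finitely many choices of indices, so the exceptional set is null. ∎
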